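# HOW MANY DUPLICATES DOES A CERTIFIABLE DETECTOR NEED? TIGHT LAWS FOR FORMAL AND PAC VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-Maximum Suppression (NMS) is an obstacle to verifying object detectors, and recent detectors dispense with it by learning not to produce duplicate boxes. We prove that certification needs those duplicates. Consider random scenes with $k$ well-separated objects, and networks that produce at most $k+r$ confident boxes. The largest perturbation radius at which most scenes can be certified against object disappearance is $\Theta((r+1)/k)$ for formal verification. It is $\Theta((r+\sqrt k)/k)$ for Probably Approximately Correct (PAC) verification through an output hyperrectangle. These limits hold regardless of architecture, size and training, and ReLU networks attain them. Thus the certified radius of an NMS-free detector must vanish as scenes grow, while a detector with NMS can keep a constant radius. The proofs include a sharp extremal theorem on the discrete torus and an extension of spherical cubes to every codimension.

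## 1 INTRODUCTION

An object detector used in a safety-critical system must not lose an object when its input changes slightly. This failure is called *object disappearance* (OD). Most detectors have two stages: a network proposes boxes, often several per object, and NMS deletes the duplicates. We study two ways of certifying such a pipeline:

1. **Formal Verification.** One proves that no allowed perturbation causes OD.
2. **PAC Verification.** One finds a hyperrectangle that contains the network output with high probability, and proves that none of its points causes OD. Liu et al. (2026) used this approach to certify full-scale YOLO models.

NMS complicates both. Detectors such as DETR (Carion et al., 2020) and YOLOv10 (Wang et al., 2024) seem to offer a way out, because they are trained to produce one confident box per object. This raises two questions that do not depend on any particular verifier:

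1. **Post-Processing:** Can a detector be certified equally well without NMS? If not, how many duplicates must NMS be given?
2. **Type of Guarantee:** How much larger can the radius be under PAC verification than under formal verification?

We answer both up to constant factors, for scenes with $k$ objects of fixed size and density. The best achievable radii have the following orders.

| Confident boxes | Formal verification | PAC verification by a hyperrectangle |
|---|---|---|
| $k$ (NMS-free) | $1/k$ | $1/\sqrt k$ |
| $k+r$ | $(r+1)/k$ | $(r+\sqrt k)/k$ |
| $4k$ | constant | constant |

Our contributions are the following.

- We determine the optimal formally certified radius for every $\ell_p$ norm with $p\ge2$, with matching bounds on the fraction of uncertified scenes (Theorem 1).
- We determine the optimal PAC-certified radius. The probabilistic guarantee is worth $\Theta(\sqrt k)$ duplicates (Theorem 2).
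- We extend two known results on tori and foams from codimension one to every codimension (Lemmas 1 and 3).

**Remark 1.** *The task itself is robust: the objects never overlap, and the perturbations are small compared with their size. The limits arise because a network must write an unordered set of objects into numbered outputs.*

## 2 RELATED WORK

**Verification of Object Detection.** Cohen et al. (2024) bound Intersection-over-Union (IoU) by interval propagation. Liu et al. (2026) combine a sampled output region with a formal analysis of NMS. These works analyze a given network, whereas we optimize over all networks. Isoperimetric limits on robust classification (Fawzi et al., 2018) bound the distance to a change of prediction. In our setting the correct answer does not change.

**Set Prediction.** Zhang et al. (2020) identified the *responsibility problem*: objects cannot be assigned to outputs continuously, as one sees by rotating them into each other's places. They also noted that anchor-based detectors avoid it. Hayes et al. (2023) and Dym et al. (2024) prove related discontinuity results. We start from the same rotation, and determine how close typical scenes are to a failure for each number of duplicates. Covering a configuration space by sets on which the points can be ordered goes back to Smale's (1987) use of the Schwarz genus.

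**Foams and Parallel Repetition.** Saks et al. (2004), by linear algebra, and Bollobás et al. (2008), sharply, bounded the size of a subset of the discrete torus with no noncontractible cycle. Lemma 1 extends the sharp bound to higher-dimensional subtori. Its extremal count also occurs in the shattering theorem of Karpovsky & Milman (1978).

Feige et al. (2007) linked foams to repetition of the odd-cycle game. Raz's (2011) strategy for that game led to the spherical cubes of Kindler et al. (2008); see also Alon & Klartag (2009). Their construction is the base case of Lemma 3, and Raz's strategy underlies the $1/\sqrt k$ construction in Theorem 2. Threshold bounds of the kind in Lemma 2 are due to Rao (2011). We give a direct proof in the spirit of Dinur & Steurer (2014).

## 3 PRELIMINARIES

### 3.1 SCENES AND IMAGES

Fix $\gamma\ge12$ and an integer $D\ge0$. Let $k\ge4$, $L=\gamma\sqrt k$ and $d=D+2$.

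An *object* $s_a=(q_a,z_a)$ has a center $q_a\in[0,L]^2$ and an appearance code $z_a\in[0,1]^D$. Its ground truth is the axis-parallel square of side $1/2$ centered at $q_a$. All objects have the same class. A *scene* is a list $s=(s_1,\dots,s_k)$ whose centers have pairwise Euclidean distance at least $1$. Let $\Omega$ be the set of scenes. Fractions of scenes refer to the uniform measure on $\Omega$.

Fix an IoU threshold $\tau\in[1/2,1)$ and put $\rho_0=(1-\tau)/100$. Let $\Omega^+$ consist of the lists within $\ell_\infty$ distance $\rho_0$ of $\Omega$. The image of $s\in\Omega^+$ is a vector $R(s)$. We assume only that $R$ is continuous, that it ignores the order of the list, and that $R(s)$ determines the set of centers.

### 3.2 DETECTION AND OBJECT DISAPPEARANCE

A network $\mathrm F$ maps an image to a fixed number of *slots*, each holding an axis-parallel box and a confidence. Fix $\iota,\eta\in(0,1)$. A slot is *confident* if its confidence is at least $\iota$. It *detects* an object if it is confident and has IoU at least $\tau$ with the ground truth.

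NMS returns a subset of the confident slots. It drops a confident slot only if that slot has IoU at least $\eta$ with a returned one. We call a network output:

- **safe for $s$** if every object of $s$ is detected by a slot that NMS returns;
- **$r$-lean** if at most $k+r$ slots are confident;
- **accurate for $s$** if every confident box is a square of side $1/2$ centered within $\ell_\infty$ distance $2\rho_0$ of some $q_a$, and every object has such a box.

When the pipeline returns exactly $k$ boxes, being $r$-lean means that NMS deletes at most $r$. A correct NMS-free output is $0$-lean. A network with $k+r$ slots is always $r$-lean.

We use two elementary facts.

**(f1)** The center of a detecting box lies in the ground truth square. Indeed, the intersection has at least half the box's area, hence at least half its width and half its height. Distinct centers of a scene have $\ell_\infty$ distance greater than $0.7$, so no slot detects two objects.

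**(f2)** Accurate outputs are safe. Each confident box has IoU at least $1-16\rho_0>\tau$ with its object, and boxes on different objects are disjoint.

## 4 VERIFICATION FRAMEWORK

For a perturbation $u=(u_1,\dots,u_k)\in(\mathbb R^d)^k$, let
$$\|u\|_{(p)}=\Big(\frac1k\sum_a\|u_a\|_\infty^p\Big)^{1/p},\qquad \|u\|_{(\infty)}=\|u\|_\infty .$$
Throughout, $0<\rho\le\rho_0$ and $r\ge0$ is an integer. Pixel perturbations are treated in Section 6.

**Definition 1** (Formal Certificate). A scene $s$ is *formally certified* at radius $\rho$ if $\mathrm F(R(s+u))$ is $r$-lean and safe for $s$ whenever $\|u\|_{(p)}\le\rho$ and $\|u\|_\infty\le\rho_0$.

**Definition 2** (PAC Certificate). Let $\alpha\in(0,1)$, and let $u$ be uniform on $[-\rho,\rho]^{kd}$. A scene $s$ is *PAC-certified* at radius $\rho$ if there is a hyperrectangle $\mathcal Z$, all of whose points are safe for $s$, such that
$$\mathbb P_u\big(\mathrm F(R(s+u))\text{ is $r$-lean and lies in }\mathcal Z\big)\ge1-\alpha .$$

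Definition 2 models the output approximation and NMS verification of Liu et al. (2026), with one region serving all objects. It grants the verifier unlimited samples, the best hyperrectangle and an exact analysis of NMS.

Our analysis has three parts.

**Part 1: Exchanging Objects.** A typical scene has many neighboring pairs that can exchange places independently.

**Part 2: Limits of Certification.** During an exchange, some object must be handed from one slot to another. We show that a small perturbation forces many handovers at once.

**Part 3: Optimal Detectors.** We construct networks that arrange their handovers as well as Part 2 permits.

## 5 CERTIFICATION LAWS FOR OBJECT DETECTION

All proofs are in the Appendix.

### 5.1 EXCHANGING OBJECTS (PART 1)

**Definition 3** (Exchange Torus). An *exchange torus* is a family of scenes $s(\theta)$, $\theta\in(\mathbb R/2\mathbb Z)^m$, with $m$ disjoint pairs of objects, such that:

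(1) pair $j$ depends only on $\theta_j$, and the unpaired objects are fixed;

(2) adding $1$ to $\theta_j$ exchanges the two objects of pair $j$, including their codes;

(3) $\|s(\theta)-s(\theta')\|_\infty\le4\|\theta-\theta'\|_\infty$.

**Proposition 1** (Typical Scenes). *A uniform scene can be generated by drawing a random exchange torus and then a uniform $\theta$. With $m_0=k/(2\gamma^4)$, the dimension of the torus satisfies $\mathbb P(m\le m_0)\le2^{1-m_0/3}$.*

### 5.2 LIMITS OF CERTIFICATION (PART 2)

**Lemma 1** (Dense Sets Approximate a Subtorus). *Let $N\ge2$, and let $A\subseteq\mathbb Z_N^m$ have density greater than $\mathbb P(\mathrm{Bin}(m,1/N)\le r)$. Then there are $J\subseteq[m]$ with $|J|=r+1$ and $y\in\mathbb Z_N^m$ with the following property. For every $w\in\mathbb Z_N^J$, some $x\in A$ has $x_J=w$ and $x_j\in\{y_j,y_j+1\}$ for all $j\notin J$.*

The bound is attained by the set of points with at most $r$ zero coordinates, which fails the conclusion at $w=0$.

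**Proposition 2** (Formal Limit). *Let $\mathrm F$ be continuous and $N=\lceil2/\rho\rceil$. On any exchange torus, the formally certified fraction is at most $\mathbb P(\mathrm{Bin}(m,1/N)\le r)$.*

**Lemma 2** (Many Labels Change). *Let $N\ge2$ and $m\ge1$. Let $\omega:\mathbb Z_{2N}^m\to\{\pm1\}^m$ be such that adding $N$ to $x_j$ flips $\omega_j(x)$ and no other label. Let $x$ be uniform. Obtain $x'$ by independently adding $+1,-1,0$ to each coordinate, with probabilities $\frac18,\frac18,\frac34$. Then*
$$\mathbb P\big(\omega(x)\text{ and }\omega(x')\text{ differ in at most $r$ places}\big)\le\frac{32N(r+N)}m .$$

**Proposition 3** (PAC Limit). *Let $\mathrm F$ be Borel measurable and $N=\lceil8d/\rho\rceil$. On any exchange torus with $m\ge1$, the PAC-certified fraction is at most $(1-\alpha)^{-1}\sqrt{32N(r+N)/m}$.*

### 5.3 OPTIMAL DETECTORS (PART 3)

**Lemma 3** (Spherical Cubes in Every Codimension). *Let $M$ be a power of two. There is a random relatively open set $G=G_0\cup\dots\cup G_r\subseteq[0,1]^M$ with two properties. Each $G_j$ is partitioned into pieces that are open in $G_j$ and have $\ell_\infty$ diameter less than $1$. For all $f\in[0,1]^M$ and $\delta>0$,*
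$$\mathbb P\big(\mathrm{dist}_2(f,[0,1]^M\setminus G)\le\delta\big)\le\Big(\frac{10400\,\delta\sqrt M}{r+1}\Big)^{r+1}.$$

Let $Q^+$ be the set of center lists occurring in $\Omega^+$. A subset is *symmetric* if it is closed under permutations of the list. A symmetric set is *orderable* if it carries a locally constant rule for ranking the $k$ objects that ignores the order in which they are listed.

**Lemma 4** (From Orderings to Networks). *Let a compact set $X\subseteq Q^+$ be a union of $r+1$ orderable sets. Then there is a ReLU network with $k+r$ slots such that $\mathrm F(R(s+u))$ is accurate for $s$ whenever $s\in\Omega$, $\|u\|_\infty\le\rho_0$, and the center list of $s+u$ lies in $X$.*

### 5.4 THE LAWS FOR THE ENTIRE PIPELINE

**Theorem 1** (Formal Verification). *There is a constant $C$, depending only on $\gamma$, such that the following holds. Let $r+1\le k/C$, $2\le p\le\infty$ and $\lambda=\rho k/(r+1)$.*

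*(a) For every continuous $\mathrm F$, at least a fraction $(\min\{\lambda,1\}/C)^{r+1}$ of scenes is not formally certified. If $\lambda\ge C$, the certified fraction is at most $3e^{-\rho k/C}$.*

*(b) For some ReLU network with $k+r$ slots, at most a fraction $(C\lambda)^{r+1}$ of scenes is not formally certified.*

**Theorem 2** (PAC Verification). *There is a constant $C$, depending only on $\gamma$ and $D$, such that the following holds. Let $\lambda=\rho k/(r+\sqrt k)$.*

*(a) For every Borel measurable $\mathrm F$, the PAC-certified fraction of scenes is at most $C/((1-\alpha)\sqrt\lambda)$.*

*(b) For some ReLU network with at most $Ck$ slots, at most a fraction $C\lambda/\alpha$ of scenes is not PAC-certified.*

*(c) If $r\ge3k$, some ReLU network is certified on every scene at radius $\rho_0$, in both senses.*

## 6 CONSEQUENCES

**Pixel Perturbations.** Suppose $R$ is $\Lambda$-Lipschitz in $\ell_\infty$. The pixel ball of radius $\Lambda\rho$ then contains $R(s+u)$ whenever $\|u\|_\infty\le\rho$. Hence Theorem 1(a) also limits formal verification over pixel balls.

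Theorem 2(a) extends to independent uniform pixel noise of radius $\varepsilon$, with $\rho=d\varepsilon/\Lambda\le\rho_0$, under two assumptions (Appendix E). Each pixel depends only on the objects centered at distance less than $1$ from it, and $\|R(s)-R(s')\|_1\le\Lambda\sum_a\|s_a-s_a'\|_\infty$.

**A Numerical Example.** The proof of Proposition 2 needs only that $\rho\le1/12$ and that changing $\theta$ by $1/(2N)$ moves each object by at most $\rho$. Take 50 well-separated pairs of identical objects, each 10 pixels wide, with partners' centers 20 pixels apart. For displacements of one pixel, $N=16$ suffices. So every continuous NMS-free detector is robust on at most $(15/16)^{50}<4\%$ of the orientations of these pairs.

**The Price of the Hyperrectangle.** Center lists with distinct first coordinates are orderable, and have probability one under the noise. Applying Lemma 4 to a large compact symmetric subset gives a $k$-slot network whose average failure probability at radius $\rho_0$ is arbitrarily small. Sampling the final detections directly can confirm this. By Theorem 2(a), hyperrectangles still certify this network on only a vanishing fraction of scenes once $\rho\sqrt k\to\infty$.

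## 7 CONCLUSION

Duplicate boxes are a resource for certification. The optimal formal radius grows linearly with their number, and PAC verification by hyperrectangles adds the equivalent of $\Theta(\sqrt k)$ more. In either sense, a radius independent of $k$ requires a number of duplicates proportional to the number of objects.

**Limitations and Future Directions:** Our certificates concern all objects in a scene simultaneously, and our constants are not optimized. The constructions handle changes of position and appearance, and do not bound the number of hidden neurons. The counterexamples in Theorem 1(a) may be exact ties in real arithmetic, whereas Theorem 2(a) also covers quantized networks. Theorem 2(a) does not cover the further removal of balls from the hyperrectangle used by Liu et al. (2026).

## REFERENCES

N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *J. Topol. Anal.*, 2009.

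I. Bárány, S. Shlosman and A. Szűcs. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.*, 1981.

P. Blagojević and G. Ziegler. Beyond the Borsuk–Ulam theorem: the topological Tverberg story. arXiv:1605.07321, 2017.

B. Bollobás, G. Kindler, I. Leader and R. O'Donnell. Eliminating cycles in the discrete torus. *Algorithmica*, 2008.

N. Carion et al. End-to-end object detection with transformers. *ECCV*, 2020.

N. Cohen et al. Verification for object detection – IBP IoU. arXiv:2403.08788, 2024.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

A. Fawzi, H. Fawzi and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.

U. Feige, G. Kindler and R. O'Donnell. Understanding parallel repetition requires understanding foams. *CCC*, 2007.

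B. Hayes, C. Saitis and G. Fazekas. The responsibility problem in neural networks with unordered targets. arXiv:2304.09499, 2023.

M. Karpovsky and V. Milman. Coordinate density of sets of vectors. *Discrete Math.*, 1978.

G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

Z. Liu, Z. Chi, L. Yu, T. Lin and L. Zhang. Certifying the full YOLO pipeline: a probabilistic verification approach. 2026.

E. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.*, 1996.

A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.*, 2011.

R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.*, 2011.

M. Saks, A. Samorodnitsky and L. Zosin. A lower bound on the integrality gap for minimum multicut in directed networks. *Combinatorica*, 2004.

S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.

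A. Wang et al. YOLOv10: real-time end-to-end object detection. *NeurIPS*, 2024.

Y. Zhang, J. Hare and A. Prügel-Bennett. FSPool: learning set representations with featurewise sort pooling. *ICLR*, 2020.

# APPENDIX

## A THE PROOF OF PROPOSITION 1

Since $\lfloor L/6\rfloor^2\ge2k$, we can fix $2k$ disjoint open axis-parallel squares of side $6$ in $[0,L]^2$, called cells. A cell is *active* if it contains exactly two centers, their distance is at most $2$, and their midpoint lies in the concentric square of side $2$. Let $m$ count the active cells.

**The torus.** In the $j$-th active cell, rotate the two centers about their midpoint by the angle $\pi\theta_j$. They move at speed at most $\pi$ and stay at distance at least $1$ from the outside of the cell. The result is therefore a scene with the same active cells.

For the codes, assume $D$ is even, adding a coordinate that $R$ ignores if necessary. Treat two coordinates at a time, and write the pair's codes as $\bar z\pm h$. Given $\bar z$, the vector $h$ is uniform on a centered rectangle with half-sides at most $1/2$. Rescale this rectangle to $[-1,1]^2$, and slide each point around its concentric square at constant speed, with period $2$. This preserves area, negates $h$ at time $1$, and moves the codes at speed at most $2$.

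We obtain a volume-preserving action of $(\mathbb R/2\mathbb Z)^m$ on the scenes with given active cells and pairs. Its orbits are exchange tori, and a uniform point on the orbit of a uniform scene is uniform.

**The dimension.** Let $j\le k/4$ and take a scene with $m\le j$. There are at least $k^2/16$ pairs of objects outside active cells, and at least $k$ empty cells. Move such a pair into an empty cell so that the cell becomes active. In each cell, the permitted placements have volume $4\cdot3\pi$.

The new scene has at most $j+3$ active cells, and one of them holds the moved pair. The map
$$(\text{old scene},\text{pair},\text{new centers})\mapsto(\text{new scene},\text{pair},\text{old centers})$$
is injective and preserves volume. Hence
$$\frac{k^2}{16}\cdot12\pi k\cdot\mathbb P(m\le j)\le(j+3)L^4\,\mathbb P(m\le j+3).$$
Since $L^4=\gamma^4k^2$, this gives $\mathbb P(m\le j)\le\frac12\mathbb P(m\le j+3)$ whenever $j+3\le2m_0$. Apply this $\lfloor m_0/3\rfloor$ times, starting from $j=m_0$. $\square$

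## B THE PROOF OF LEMMA 1

Let $V$ be the span of the characters $x\mapsto e^{2\pi i\langle\xi,x\rangle/N}$ for which $\xi\in\mathbb Z_N^m$ has more than $r$ zero coordinates. Then
$$\dim V=N^m\,\mathbb P(\mathrm{Bin}(m,1/N)>r)>N^m-|A|.$$
So some nonzero $h\in V$ vanishes outside $A$.

Write $\partial_jh(x)=h(x+e_j)-h(x)$ and $\partial_I=\prod_{j\in I}\partial_j$. Choose a maximal $I$ with $g=\partial_Ih\ne0$. The operator $\partial_I$ annihilates a character unless $\xi_j\ne0$ for all $j\in I$. Therefore $|I|\le m-r-1$. By maximality, $g$ does not depend on the coordinates outside $I$.

Choose $y$ with $g(y)\ne0$, and $J\subseteq[m]\setminus I$ with $|J|=r+1$. Replacing $y_J$ by any $w$ gives a point $y'$ with $g(y')\ne0$. Hence $h$ is nonzero at some $x\in y'+\{0,1\}^I$, and this $x$ lies in $A$. $\square$

## C THE PROOF OF PROPOSITION 2

Suppose the certified fraction exceeds the stated bound. Certification is unchanged by exchanging objects, so it is $1$-periodic in each $\theta_j$. By averaging, some grid $\theta^0+\frac1N\mathbb Z^m$, identified modulo $\mathbb Z^m$ with $\mathbb Z_N^m$, has certified density above the bound. Take $J$ and $y$ from Lemma 1, and let
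$$T=\{\theta:\ \theta_j=\theta_j^0+(y_j+\tfrac12)/N\text{ for }j\notin J\}\cong(\mathbb R/2\mathbb Z)^{r+1}.$$
Every point of $T$ is within $\ell_\infty$ distance $1/(2N)$ of a certified grid point. The corresponding scenes differ by at most $2/N\le\rho$.

Say that slot $i$ *covers* object $a$ at $\theta$ if, on the image $R(s(\theta))$, it is confident and its center is within $\ell_\infty$ distance $1/3$ of $q_a(\theta)$. By certification and (f1), at every $\theta\in T$ the output is $r$-lean, every object is covered, and no slot covers two objects.

Let $E_{ia}\subseteq T$ be the closed set on which $i$ covers $a$. By compactness there is $\delta>0$ such that a subfamily of the $E_{ia}$ has a common point whenever its open $\delta$-neighborhoods do. Define the continuous functions
$$w_{ia}(\theta)=\max\{0,\delta-\mathrm{dist}(\theta,E_{ia})\},\qquad \mu_a=\frac{\sum_i i\,w_{ia}}{\sum_iw_{ia}}.$$
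For $j\in J$, with pair $a<b$, put $h_j=\mu_a-\mu_b$. Adding $1$ to $\theta_j$ exchanges $a$ and $b$ without changing the image. It therefore negates $h_j$ and preserves the other components of $h$.

Every continuous $h:T\to\mathbb R^J$ with this symmetry has a zero. This is the Borsuk–Ulam theorem for tori (see Ramos, 1996). Indeed, $h$ is a section of the sum of the $r+1$ Möbius line bundles over $(\mathbb R/\mathbb Z)^J$. The top Stiefel–Whitney class of this sum is the product of the degree-one generators, which is nonzero.

At a zero of $h$, consider the pairs $(i,a)$ with $w_{ia}>0$. Their sets $E_{ia}$ have a common point $\theta^*$, so these pairs involve distinct slots, all confident at $\theta^*$. Every object has at least one such slot. If both objects of a pair $j\in J$ had exactly one, then $h_j$ would be a nonzero integer. So at least $k+r+1$ slots are confident at $\theta^*$, contradicting leanness. $\square$

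## D THE PROOF OF LEMMA 2

Generate $x'$ as follows. Independently for each $j$, let $\zeta_j$ be the vertex $x_j$ with probability $1/2$, and each edge of the cycle at $x_j$ with probability $1/4$. Given $\zeta$, let $x'$ be an independent copy of $x$. This gives the stated law.

Let $P$ be the transition operator on one coordinate, and $P_j$ its action on coordinate $j$. Its eigenvalues lie in $[1/2,1]$. Inner products use the uniform probability measure.

For $S\subseteq[m]$ and $\sigma\in\{\pm1\}^S$, let $f_\sigma$ be the indicator of $\omega_S=\sigma$. Put
$$\phi(S)=\mathbb P(\omega_S(x)=\omega_S(x')),\qquad \mathcal E_j(S)=\sum_\sigma\Big\langle f_\sigma,(I-P_j)\prod_{i\ne j}P_if_\sigma\Big\rangle .$$
All terms in the expansion of $I=\prod_i(P_i+(I-P_i))$ are positive semidefinite. Hence
$$\sum_j\mathcal E_j(S)\le\sum_\sigma\|f_\sigma\|^2=1.\tag{1}$$

**Adding one coordinate.** Fix $j\notin S$, a pattern $\sigma$, and $\zeta_{-j}=(\zeta_i)_{i\ne j}$. Define
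$$g_\pm(t)=\mathbb P\big(\omega_S(x)=\sigma,\ \omega_j(x)=\pm1\mid\zeta_{-j},\,x_j=t\big),\qquad g=g_++g_- .$$
Then $g_-(t)=g_+(t+N)$, so $g$ has period $N$. We claim that
$$2\langle g_+,Pg_-\rangle\ge\frac1{4N}\sum_{t=0}^{N-1}\big[g_+(t)g_-(t+1)+g_-(t)g_+(t+1)\big]\ge\frac{(\min g)^2}{4N}.\tag{2}$$

The first inequality keeps only the steps $\pm1$. For the second, assume $\min g>0$. Draw independent signs $\xi_0,\dots,\xi_{N-1}$ with $\mathbb P(\xi_t=1)=g_+(t)/g(t)$, and set $\xi_N=-\xi_0$. The $t$-th summand equals $g(t)g(t+1)\,\mathbb P(\xi_t\ne\xi_{t+1})$. At least one sign change always occurs, which proves (2).

Next let $\mathcal E=\langle g,(I-P)g\rangle=\frac18\mathbb E_t(g(t+1)-g(t))^2$. The total variation of $g$ over a period is at least $2(\max g-\min g)$. Cauchy–Schwarz gives $(\max g-\min g)^2\le2N^2\mathcal E$, and thus
$$\langle g,Pg\rangle\le(\max g)^2\le2(\min g)^2+4N^2\mathcal E .$$
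Combine this with (2), average over $\zeta_{-j}$ and sum over $\sigma$:
$$\phi(S)-\phi(S\cup\{j\})\ge\frac1{8N}\big(\phi(S)-4N^2\mathcal E_j(S)\big).\tag{3}$$

**Iteration.** Let $\phi_t$ be the average of $\phi(S)$ over sets of size $t$. For $t\le m/2$, (1) and (3) give $\phi_{t+1}\le\phi_t-\frac1{8N}(\phi_t-8N^2/m)$. Consequently
$$\phi_t\le\Big(1-\frac1{8N}\Big)^t+\frac{8N^2}m\le\frac{8N}{t+1}+\frac{8N^2}m .$$
Take $t=\lfloor m/(2r+2)\rfloor$. A random $t$-set avoids any given set of at most $r$ coordinates with probability at least $1/2$. So the probability in the lemma is at most
$$2\phi_t\le\frac{32N(r+1)+16N^2}m\le\frac{32N(r+N)}m.\qquad\square$$

## E THE PROOF OF PROPOSITION 3

It suffices to bound the certified fraction $\beta$ of each grid $\theta^0+\frac1N\mathbb Z_{2N}^m$. Index its scenes by $x\in\mathbb Z_{2N}^m$, and assume $\beta>0$.

**Certificates give labels.** Let $\mathcal Z$ certify scene $x$. For each object $a$, some slot $i_a(x)$ detects $a$ at every point of $\mathcal Z$. Otherwise we could choose a non-detecting value for every slot, and these values would form an unsafe point of the product $\mathcal Z$. By (f1), the slots $i_a(x)$ are distinct. For uncertified scenes, choose distinct slots arbitrarily.

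Make these choices for one scene in each orbit of the exchanges, and transfer them to the other scenes of the orbit. For pair $j$, with objects $a<b$, set $\omega_j(x)=\mathrm{sign}(i_a(x)-i_b(x))$. Then $\omega$ satisfies the hypothesis of Lemma 2.

**Two scenes share a noisy image.** Let $\nu_t$ be the law of the perturbed parameters of pair $j$ when $x_j=t$. One grid step moves each of the $2d$ parameters by at most $4/N$. Hence $\nu_t$ and $\nu_{t+1}$ have total variation distance at most $4d/(N\rho)\le1/2$.

So for each edge $e=\{t,t+1\}$ there is a probability measure $\nu_e$ with $\frac12\nu_e\le\nu_t$ and $\frac12\nu_e\le\nu_{t+1}$. We can therefore write
$$\nu_t=\tfrac14\nu_{\{t-1,t\}}+\tfrac14\nu_{\{t,t+1\}}+\tfrac12\tilde\nu_t$$
with $\tilde\nu_t$ a probability measure.

Draw $x,\zeta,x'$ as in Appendix D. Draw perturbed pair $j$ from $\nu_e$ if $\zeta_j$ is the edge $e$, and from $\tilde\nu_t$ if it is the vertex $t$. Perturb the unpaired objects as usual, and let $Y$ be the resulting image. Both $(x,Y)$ and $(x',Y)$ have the law of a uniform grid scene together with its noisy image. Given $(\zeta,Y)$, the scenes $x$ and $x'$ are independent and identically distributed.

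Let $H$ be the event that $x$ is certified and $\mathrm F(Y)$ is $r$-lean and lies in the hyperrectangle of $x$. Define $H'$ likewise for $x'$. By Cauchy–Schwarz,
$$\mathbb P(H\cap H')\ge\mathbb P(H)^2\ge(1-\alpha)^2\beta^2 .$$

On $H\cap H'$, all slots $i_a(x)$ and $i_a(x')$ are confident in $\mathrm F(Y)$. For $a\ne b$ we have $i_a(x)\ne i_b(x')$ by (f1), because $0.7-4/N>1/2$. Leanness therefore forces $i_a(x)=i_a(x')$ for all but at most $r$ objects. So $\omega(x)$ and $\omega(x')$ differ in at most $r$ places, and Lemma 2 gives the bound. $\square$

**Pixel noise.** Under the assumptions of Section 6, the pixels in the $j$-th active cell depend only on $\theta_j$, and the other pixels are fixed. Let $\nu_t$ be the law of that cell's noisy pixels. Consecutive laws have total variation distance at most $4\Lambda/(N\varepsilon)\le1/2$, so the same proof applies.

## F THE PROOF OF LEMMA 3

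**Step One: one wall.** For each $b\ge1$ we construct a random closed *wall* $W\subseteq[0,1]^b$. Its complement is partitioned into relatively open cells of $\ell_\infty$ diameter less than $1$, and for all $f\in[0,1]^b$ and $\delta\ge0$,
$$\mathbb P(\mathrm{dist}_2(f,W)\le\delta)\le4\pi\sqrt b\,\delta.\tag{4}$$

The probability density $g(t)=\prod_i2\cos^2(\pi t_i)$ on $[-\frac12,\frac12]^b$ is log-concave, and
$$\int|\nabla g|\le\Big(\int|\nabla g|^2/g\Big)^{1/2}=2\pi\sqrt b=:h .$$
By the coarea formula, some positive superlevel set $K$ is a convex body inside the open cube with $\mathrm{per}(K)\le h\,\mathrm{vol}(K)$.

By Brunn–Minkowski concavity, the $\delta$-neighborhood of $K$ has volume at most $e^{h\delta}\mathrm{vol}(K)$. The points of $K$ farther than $\delta$ from its boundary have volume at least $(1-h\delta)\mathrm{vol}(K)$, because convex subsets of $K$ have no larger perimeter.

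Translate $K$ by independent uniform points of $[-2,3]^b$ until the interiors cover $[0,1]^b$. Almost surely this takes finitely many steps. The $i$-th cell is the part of $[0,1]^b$ in the interior of the $i$-th translate and outside all earlier translates. Let $W$ be the remainder. It is finite when $b=1$.

Assume $h\delta\le1$, since otherwise (4) is trivial. The first translate that meets the closed $\delta$-ball around $f$ contains this ball in its interior with probability at least $(1-h\delta)e^{-h\delta}\ge1-2h\delta$. This proves (4).

**Step Two: a tree of walls.** Split the $M$ coordinates repeatedly in half, forming a binary tree. Give each node $v$ an independent wall $W_v$ on its block of coordinates. Let $T(f)$ be the set of nodes $v$ such that $f$ lies on the wall of $v$ and on the walls of all its ancestors. Put $G_j=\{f:|T(f)|=j\}$.

Walls are closed, so $T(f')\subseteq T(f)$ for $f'$ near $f$. Hence $G$ is open, and $T$ is locally constant on each $G_j$.

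The coordinates are partitioned by the highest nodes outside $T(f)$ and the single-coordinate nodes inside $T(f)$. At a node of the first kind, record the cell containing $f$. At a node of the second kind, record the coordinate itself, which lies in a finite set. This record, together with $T(f)$, is locally constant on $G_j$. Its level sets are the required pieces.

**Step Three: the probability.** Put $n=r+1$, and let $d_v$ be the distance from $f$ to $W_v$ within the block of $v$. Suppose $f$ is within $\delta$ of a point $f'\notin G$. Then $T(f')$ contains a subtree $T$ with exactly $n$ nodes that includes the root. Blocks of equal depth are disjoint, so
$$\sum_{v\in T\text{ of depth }\ell}d_v^2\le\delta^2\qquad\text{for every }\ell.\tag{5}$$

Fix such a $T$, with $n_\ell$ nodes at depth $\ell$. By (4), the independent variables $4\pi\sqrt{M2^{-\ell}}\,d_v$ stochastically dominate uniform variables on $[0,1]$. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$, and a fraction $2^{-j}$ of it lies in the positive orthant. So (5) has probability at most
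$$\prod_{\ell:\,n_\ell>0}\Big(\frac{26\,\delta\sqrt M}{\sqrt{2^\ell n_\ell}}\Big)^{n_\ell}.$$
The weighted AM–GM inequality and $n_\ell\le\min\{2^\ell,n\}$ give
$$\prod_{\ell:\,n_\ell>0}\Big(\frac n{\sqrt{2^\ell n_\ell}}\Big)^{\frac{n_\ell}{2n}}\le\frac1{\sqrt n}\sum_\ell n_\ell^{3/4}2^{-\ell/4}\le\frac1{\sqrt n}\sum_{2^\ell\le n}2^{\ell/2}+n^{1/4}\sum_{2^\ell>n}2^{-\ell/4}<10 .$$
Thus (5) has probability at most $(2600\,\delta\sqrt M/n)^n$. There are at most $4^n$ choices of $T$, and a union bound completes the proof. $\square$

## G THE PROOF OF LEMMA 4

**Realization by a network.** Take a continuous, permutation-invariant function of the centers on a compact symmetric set $X\subseteq Q^+$. The lists in $\Omega^+$ with centers in $X$ form a compact set, and the function is constant on the fibers of $R$ there. It is therefore a continuous function of the image, and ReLU networks approximate it uniformly.

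In all constructions we fix widths and heights at $1/2$. We approximate centers and confidences with error less than $\min\{\rho_0,\iota/2,1-\iota\}$.

**A map to a join.** Let $X=X_0\cup\dots\cup X_r$, omitting empty sets. Let $A_j\subseteq X_j$ be the lists that are written in their ranked order. The sets $\pi A_j$, for permutations $\pi\in\mathfrak S_k$, partition $X_j$ into relatively open sets. On $X$ define
$$\varphi_{j,\pi}(q)=\max\{0,\ \mathrm{dist}(q,X_j\setminus\pi A_j)-\mathrm{dist}(q,\pi A_j)\}.$$
This function is positive on $\pi A_j$. For each $j$ and $q$, it is positive for at most one $\pi$. After normalizing their sum to $1$, these functions give a continuous equivariant map from $X$ to the $(r+1)$-fold join of $\mathfrak S_k$. This join is an $r$-dimensional complex with a free action.

**Distributing slots.** Let $n=k+r$. Let $\Pi$ be the space of lists $(w_1,\dots,w_k)$ of probability vectors on $[n]$ with pairwise disjoint supports. The space $\Pi$ is $(n-k-1)$-connected (Bárány et al., 1981, Lemma 1; Blagojević & Ziegler, 2017, Theorem 3.4). Extending over one orbit of simplices at a time gives an equivariant map from the join to $\Pi$. By composition we obtain a continuous equivariant map $w:X\to\Pi$.

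Give slot $i$ the confidence and center
$$\min\Big\{1,\ n\sum_aw_{ai}\Big\}\qquad\text{and}\qquad\sum_a\min\{1,2nw_{ai}/\iota\}\,q_a .$$
Both are continuous and permutation-invariant, and each sum has at most one nonzero term. A slot with confidence at least $\iota/2$ is centered exactly on an object. Every object $a$ has a slot with $w_{ai}\ge1/n$, and that slot has confidence $1$. Realization by a network proves the lemma. $\square$

## H THE PROOF OF THEOREM 1

**Part (a).** Put $m_1=\lceil m_0\rceil$. For large $C$, the hypothesis $r+1\le k/C$ ensures that $m_1\ge r+1$ and that $\mathbb P(m\ge m_1)\ge1/2$. Also $1/N\ge\rho/3$.

Let $t=\min\{\rho/3,(r+1)/(2m_1)\}$. By Propositions 1 and 2, the uncertified fraction is at least
$$\tfrac12\mathbb P(\mathrm{Bin}(m_1,t)>r)\ge\tfrac12\binom{m_1}{r+1}t^{r+1}e^{-2m_1t}\ge\tfrac12\Big(\frac{m_1t}{e(r+1)}\Big)^{r+1}.$$
Since $m_1t/(r+1)\ge\min\{\lambda/(6\gamma^4),1/2\}$, the first claim follows.

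If $\lambda\ge12\gamma^4$, then $m_1\rho/3\ge2(r+1)$. By the Chernoff bound, the certified fraction is at most
$$e^{-m_0\rho/24}+2^{1-m_0/3}\le3e^{-\rho k/(48\gamma^4)}.$$

**Part (b).** Call the points of $\frac14\mathbb Z^2\cap[-1,L+1]^2$ *anchors*, and fix an order on them. Let $\psi$ equal $1$ on $[0,\frac18]$, vanish on $[\frac14,\infty)$, and be linear in between. For $q\in Q^+$ and an anchor $v$, put
$$f_v(q)=\sum_a\psi(\|q_a-v\|_\infty).$$
Pad $f(q)$ with zeros to a length $M=O(\gamma^2k)$ that is a power of two.

Each anchor receives a contribution from at most one object, so $f(q)\in[0,1]^M$. Each object contributes to at most four anchors, and $\psi$ is $8$-Lipschitz. Hence
$$\|f(q)-f(q')\|_2^2\le2\cdot8\cdot64\sum_a\|q_a-q'_a\|_\infty^2.\tag{6}$$
A perturbation with $\|u\|_{(2)}\le\rho$ thus moves $f$ by at most $\delta=32\rho\sqrt k$. This covers every $p\ge2$.

Say that a set $B$ of coordinates *rounds* $f$ if $\{v:f_v=1\}\subseteq B\subseteq\{v:f_v>0\}$. If $B$ rounds $f(q)$, each anchor in $B$ is within $1/4$ of exactly one center, and every center has such an anchor. Rank the objects by their first anchors in $B$. If $B$ rounds both $f(q)$ and $f(q')$, and $\|q-q'\|_\infty\le\rho_0$, the two rankings agree.

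Take $G$ from Lemma 3. For each piece, the set of coordinates that equal $1$ somewhere on the piece rounds every point of the piece, because the piece has diameter less than $1$. So each $f^{-1}(G_j)$ is orderable.

Put $\kappa=(10400\,\delta\sqrt M/(r+1))^{r+1}$ and $\Delta(q)=\mathrm{dist}_2(f(q),[0,1]^M\setminus G)$. By averaging, fix $G$ so that $\Delta>\delta$ on all but a fraction $\kappa$ of scenes. For small $\delta'>0$, we have $\Delta\ge\delta+\delta'$ on all but a fraction $2\kappa$.

The set $X=\{q\in Q^+:\Delta(q)\ge\delta'\}$ is compact and is a union of $r+1$ orderable sets. It contains the centers of all allowed perturbations of these scenes. By Lemma 4 and (f2), one network with $k+r$ slots is certified on all of them. Finally, $2\kappa\le(C\lambda)^{r+1}$. $\square$

## I THE PROOF OF THEOREM 2

**Part (a).** We may assume $\lambda\ge1$. Since $N\le9d/\rho$,
$$\frac{N(r+N)}{m_0}\le162\,\gamma^4d^2\Big(\frac r{\rho k}+\frac1{\rho^2k}\Big)\le\frac{324\,\gamma^4d^2}\lambda .$$
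Apply Propositions 1 and 3. The term $2^{1-m_0/3}$ is absorbed into the constant, because $\lambda\le\sqrt k$.

**Part (b), when $r\le\sqrt k$.** We use the anchor map $f$ of Appendix H and correlated sampling. Let $\nu_f$ be the law of a random set that contains each coordinate $v$ independently with probability $\sin^2(\pi f_v/2)$. Every set in its support rounds $f$.

The Hellinger affinity of $\nu_f$ and $\nu_{f'}$ is $\prod_v\cos(\pi(f_v-f'_v)/2)$. Their total variation distance $t$ therefore satisfies
$$t^2\le1-\prod_v\cos^2\big(\pi(f_v-f'_v)/2\big)\le\frac{\pi^2}4\|f-f'\|_2^2 .$$

Draw independent standard exponential variables $E_B$, one for each set $B$. Let $B(f)$ be the minimizer of $E_B/\nu_f(B)$ when it is unique. For fixed $f$ it is almost surely unique, and it is locally constant on the open set where it is defined. For $B$ in both supports,
$$\mathbb P(B(f)=B(f')=B)=\Big(\sum_{B'}\max\Big\{\frac{\nu_f(B')}{\nu_f(B)},\frac{\nu_{f'}(B')}{\nu_{f'}(B)}\Big\}\Big)^{-1}\ge\frac{\min\{\nu_f(B),\nu_{f'}(B)\}}{1+t}.$$
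Summing over $B$, the two choices agree with probability at least $1-2t\ge1-\pi\|f-f'\|_2$.

Let $q$ and $q'$ be the centers of a uniform scene $s$ and of $s+u$. By (6), we can fix the $E_B$ so that $B(f(q))$ and $B(f(q'))$ are defined and equal, except with probability at most $32\pi\rho\sqrt k$. Choose a compact symmetric set $X$ on which $B\circ f$ is defined, so large that also requiring $q'\in X$ raises this probability to at most $102\rho\sqrt k$.

On $X$, use $k$ slots of confidence $1$. Place slot $i$ on the object ranked $i$-th by $B\circ f$, and realize this map by a network.

For a scene $s$, let $\mathcal Z$ require every slot $i$ to be a confident square of side $1/2$ centered within $2\rho_0$ of the $i$-th ranked object of $s$. This is a hyperrectangle of accurate, $0$-lean outputs. It contains $\mathrm F(R(s+u))$ outside the exceptional event. By Markov's inequality, the uncertified fraction is at most $102\rho\sqrt k/\alpha\le204\lambda/\alpha$.

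**Part (b), when $r>\sqrt k$.** Shift the anchor grid by a uniform vector in $[0,\frac14)^2$, and use one slot per anchor. All distances below are in $\ell_\infty$. Using continuous cutoffs, give each slot:

- confidence $1$ if a center is within $\frac18+\rho$ of its anchor;
- confidence $0$ if no center is within $\frac18+2\rho$;
- the box of the object centered within $\frac14$, whenever there is one.

The cutoffs do not conflict, since at most one center is within $1/3$ of an anchor. Realize this map by a network on all of $Q^+$.

For a scene $s$, call a slot *live* if a center is within $\frac18+3\rho$ of its anchor. For every $\|u\|_\infty\le\rho$, three statements hold. Only live slots are confident. Each live slot is centered within $2\rho_0$ of its object in $s$. The slot of an anchor nearest to each object of $s$ is confident. So the smallest hyperrectangle containing all these outputs consists of accurate outputs.

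Each object has at least one live slot. Averaged over the shift, it has $(1+24\rho)^2\le1+51\rho$ of them. By Markov's inequality, for some shift, the fraction of scenes with more than $k+r$ live slots is at most $51\rho k/(r+1)\le102\lambda$. All other scenes are PAC-certified.

**Part (c).** In the last construction, each object has at most four live slots. With $\rho=\rho_0$ and $r\ge3k$, every allowed perturbation of every scene therefore gives an $r$-lean output inside a hyperrectangle of accurate outputs. By (f2), both definitions hold. $\square$
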